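\documentclass[10pt,letterpaper,twocolumn]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\pbf}{\mathbf{p}}
\newcommand{\qbf}{\mathbf{q}}
\newcommand{\xbf}{\mathbf{x}}
\newcommand{\Qbf}{\mathbf{Q}}
\newcommand{\Abf}{\mathbf{A}}
\newcommand{\Smc}{\mathcal{S}}
\newcommand{\lxi}{\underline{\xi}}
\newcommand{\uxi}{\overline{\xi}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Approximating Aloha Stability Regions: Easy on the Control Simplex, Hard Beyond It for Periodic Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The known explicit stability conditions for slotted Aloha with $n$ buffered users leave a gap between what is necessary and what is sufficient. We show that the gap can be made arbitrarily small in polynomial time whenever the contention probabilities sum to at most one. For arrivals that are i.i.d.\ over slots, a randomized test locates the boundary of the true stability region to relative accuracy $\epsilon$, at a cost polynomial in $n$, $1/\epsilon$ and a burstiness parameter. The test also handles periodic traffic, at a cost that is also polynomial in the period and in the reciprocal of the smallest contention probability. For periodic traffic the restriction on the sum is sharp: for every fixed $\delta>0$, the same approximation problem is NP-hard once the sum may reach $1+\delta$.
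\end{abstract}

\section{Introduction}
\label{sec:1}

This paper asks how hard it is to tell, approximately, whether a slotted Aloha network is stable. There are $n$ users with unlimited buffers. In each slot user $i$, if it holds a packet, transmits with probability $p_i$, and it succeeds if nobody else transmits. We call $\pbf$ the control, and write $\Lambda_A(\pbf)$ for the set of Bernoulli arrival rate vectors $\xbf$ that it stabilizes.

Tsybakov and Mikhailov \cite{TM} found $\Lambda_A(\pbf)$ for two users in 1979. Szpankowski \cite{Sz} characterized it for all $n$, but in terms of stationary probabilities of interacting queues for which no general formula is known. The inner and outer bounds of \cite{RE,LE,KM} do not meet in general. The mean field approximation of Bordenave et al.\ \cite{BMP} becomes exact as $n\to\infty$, but its error for a given network cannot be reduced at will.

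Xie and Weber \cite{XW} called for stability conditions that are easy to check. They studied the region obtained by pretending that no queue is ever empty,
\begin{equation*}
\Lambda=\Big\{\xbf\ge\mathbf{0}:\exists\,\pbf\ \ \forall i\ \ x_i\le p_i\prod_{j\ne i}(1-p_j)\Big\},
\end{equation*}
and the set of controls that serve a given $\xbf$ under that assumption. With Walsh they later gave an exact and efficient membership test for $\Lambda$ \cite{XWW}. Up to its boundary, $\Lambda$ is conjectured to be the union of the regions $\Lambda_A(\pbf)$, and Anantharam \cite{An} proved the analogous statement for one correlated arrival model. Even a proof of the conjecture would not say which rates a \emph{given} control supports, or which controls support given rates.

Our goal is a test for the true region whose accuracy can be chosen freely. Say that the network runs at \emph{load} $s\in(0,1]$ if each arriving packet is kept with probability $s$, independently. For Bernoulli arrivals this replaces $\xbf$ by $s\xbf$. In the spirit of weak membership oracles \cite{GLS}, an \emph{$\epsilon$-test} is a procedure such that
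\begin{equation}
\label{eq:test}
\boxed{
\begin{array}{rcl}
\text{stable at load }1&\Rightarrow&\text{accept},\\
\text{unstable at load }1-\epsilon&\Rightarrow&\text{reject}.
\end{array}}
\end{equation}
A randomized $\epsilon$-test must satisfy \eqref{eq:test} with probability at least $3/4$ on every input.

Simulation is the obvious candidate, and monotonicity has been used to support numerical evaluation of stability regions in other networks \cite{LM}. The difficulty is to know when to stop. Aloha can be bistable \cite{CH}, so a long calm run need not indicate stability. For general multiclass networks, Gamarnik and Katz \cite{GK} showed that stability is undecidable. We know of no earlier $\epsilon$-test for Aloha with cost polynomial in $n$ and $1/\epsilon$.

The answer turns on the simplex
\begin{equation*}
\Smc=\Big\{\pbf\ge\mathbf{0}:\sum_i p_i\le1\Big\}.
\end{equation*}
This set contains the usual choice $p_i=1/n$, and its controls already generate all of $\Lambda$ \cite{XW,XWW}. After describing the model in \S\ref{sec:2}, we give in \S\ref{sec:3} a polynomial-cost randomized $\epsilon$-test for controls in $\Smc$ (Theorem~\ref{thm:1}). For independent Bernoulli arrivals it yields a fully polynomial randomized approximation scheme for the boundary of $\Lambda_A(\pbf)$ along any ray, for every $n$ (Corollary~\ref{cor:1}). It also covers batch arrivals, dependent users and periodic traffic, with the costs stated in the theorem. In \S\ref{sec:4} we show that, for periodic traffic, $\epsilon$-testing is NP-hard on $(1+\delta)\Smc$ for every fixed $\delta>0$ (Theorem~\ref{thm:2}). We conclude in \S\ref{sec:5}.

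The hardness proof needs periodic batch arrivals. We do not determine the complexity of $\epsilon$-testing for i.i.d.\ arrivals outside $\Smc$, and we do not settle the conjecture about $\Lambda$.

\section{The model and its idle probability}
\label{sec:2}

Throughout, $0<p_i<1$. The arrival vectors $\Abf(t)\in\mathbb{Z}_+^n$ are independent over slots, and their law is periodic in $t$ with period $\ell$. Thus $\ell=1$ is the i.i.d.\ case. The components of $\Abf(t)$ may be dependent. The \emph{burstiness} is a number $b\ge1$ such that
\begin{equation}
\label{eq:b}
\Ebb[A_i(t)^2]\le b\,\Ebb[A_i(t)]\quad\text{for all }i,t.
\end{equation}
One may take $b=1$ for Bernoulli arrivals, $b=2$ for Poisson arrivals of rate at most one, and the largest batch size for bounded batches. By Cauchy--Schwarz, \eqref{eq:b} gives
\begin{equation}
\label{eq:b2}
\Ebb[A_i(t)^2]\le b^2,\qquad \Pbb(A_i(t)\ge1)\ge\Ebb[A_i(t)]/b.
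\end{equation}
Let $x_i$ be the average of $\Ebb[A_i(t)]$ over a period. To couple the loads, give each packet an independent uniform mark in $[0,1]$, and let $\Abf^s(t)$ count the packets with mark at most $s$.

Let the contention decisions $B_i(t)$ be independent Bernoulli$(p_i)$ variables, independent of the arrivals. The queues start empty and obey $\Qbf(t+1)=F_t(\Qbf(t))+\Abf^s(t)$, where
\begin{equation}
\label{eq:F}
F_t(\qbf)_i=\Big(q_i-B_i(t)\prod_{j\ne i:\,q_j>0}(1-B_j(t))\Big)^+.
\end{equation}
The map $F_t$ preserves the coordinatewise order. The network is \emph{stable} at load $s$ if the laws of $\Qbf(t)$, $t\ge0$, are tight. When $\ell=1$ and the chain is irreducible, this is positive recurrence.

Put
\begin{equation*}
y_i=\frac{p_i}{1-p_i},\qquad \rho=\prod_i(1-p_i),\qquad r=\max_i\frac{x_i}{y_i}.
\end{equation*}
The ratios $x_i/y_i$ are those by which Luo and Ephremides \cite{LE} rank the queues. Let $Z_i(t)$ indicate that $Q_i(t)>0$, in which case user $i$ is \emph{busy}. Given $\Qbf(t)$, slot $t$ is idle with probability
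\begin{equation*}
\Pi(t)=\prod_i(1-p_iZ_i(t))\ge\rho,
\end{equation*}
and user $i$ succeeds with probability $y_iZ_i(t)\Pi(t)$. Hence
\begin{equation}
\label{eq:flow}
\Ebb[Q_i(t+1)-Q_i(t)]=s\,\Ebb[A_i(t)]-y_i\Ebb[Z_i(t)\Pi(t)].
\end{equation}
The letter $T$ always denotes a positive multiple of $\ell$. At load $s$ define
\begin{equation*}
\iota_T(s)=\frac1\ell\sum_{t=T}^{T+\ell-1}\Ebb[\Pi(t)].
\end{equation*}
The following criterion comes from the standard construction of Loynes \cite{Lo}. It holds for every control.

\begin{proposition}
\label{pro:1}
The quantity $\iota_T(s)$ is nonincreasing in $T$ and in $s$, and for each $i$
\begin{equation}
\label{eq:empty}
\max_{T\le t<T+\ell}\Pbb(Q_i(t)=0)\ge\iota_T(s)-sr.
\end{equation}
Let $\iota(s)=\lim_T\iota_T(s)$. The network is stable at load $s$ if $\iota(s)>sr$, and unstable if $\iota(s)<sr$.
\end{proposition}

\begin{IEEEproof}
Extend the inputs to negative times, and let $\Qbf^k$ be the process started empty at time $-k\ell$. Then $\Qbf^k(t)$ has the law of $\Qbf(k\ell+t)$. It increases with $k$ and with $s$, because \eqref{eq:F} preserves order. This gives both monotonicity claims, and also $\Ebb[Q_i(T+\ell)]\ge\Ebb[Q_i(T)]$. By \eqref{eq:flow}, the average of $\Ebb[Z_i(t)\Pi(t)]$ over $T\le t<T+\ell$ is therefore at most $sr$. Since $1-Z_i\ge\Pi-Z_i\Pi$, we get \eqref{eq:empty}.

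Suppose that $\iota(s)>sr$, and let $\Qbf^\infty=\lim_k\Qbf^k$. By \eqref{eq:empty}, $\Pbb(Q_i^\infty(t)=0)>0$ for some $t$. The event $\{Q_i^\infty(t)=\infty\}$ does not depend on $t$. It is thus invariant under shifting the inputs by $\ell$ slots, which is ergodic, so it has probability zero. As $\Qbf^\infty(t)$ stochastically dominates $\Qbf(k\ell+t)$, the network is stable.

Suppose conversely that it is stable. Then $Q_i(T)/T$ tends to zero in probability. It is bounded in $L^2$ by \eqref{eq:b2}, so its mean tends to zero too. Summing \eqref{eq:flow} gives $sx_i\le y_i\iota(s)$ for every $i$.
\end{IEEEproof}

A finite horizon can thus certify instability, through $\iota_T(s)<sr$. To certify stability we need a lower bound on the limit $\iota$.

\section{A polynomial-time test on the simplex}
\label{sec:3}

\begin{theorem}
\label{thm:1}
Let $\pbf\in\Smc$ and $0<\epsilon<1$. There is a randomized $\epsilon$-test that is given $\xbf,\pbf,b,\ell$ and simulates the network for a total number of slots polynomial in
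\begin{enumerate}
\item[(i)] $n$, $b$ and $1/\epsilon$, if $\ell=1$;
\item[(ii)] $n$, $b$, $\ell$, $1/\epsilon$ and $1/p_{\min}$, in general.
\end{enumerate}
Here $p_{\min}=\min_ip_i$. Apart from the simulation, the test uses polynomially many arithmetic operations.
\end{theorem}

In case (i) the number of slots does not depend on how small the rates or the contention probabilities are.

The proof has three steps. On $\Smc$ the dynamics is nonexpansive. As a result each queue is concentrated, so a queue that is sometimes empty must be short. Finally, short queues at one finite time control the idle probability at all later times.

Let $w_i=1-p_i$ and $\|\qbf\|=\sum_iw_i|q_i|$. Positive parts of vectors are taken coordinatewise.

\begin{lemma}
\label{lem:1}
If $\pbf\in\Smc$, then for all states $\qbf,\qbf'$
\begin{equation*}
\Ebb\|(F_t(\qbf)-F_t(\qbf'))^+\|\le\|(\qbf-\qbf')^+\|.
\end{equation*}
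\end{lemma}

\begin{IEEEproof}
If $S$ is the support of $\qbf$, then $\Ebb\|F_t(\qbf)\|=\|\qbf\|-\phi(S)$, where
\begin{equation*}
\phi(S)=\Big(\sum_{i\in S}p_i\Big)\prod_{i\in S}(1-p_i).
\end{equation*}
For $k\notin S$ we have
\begin{equation}
\label{eq:phi}
\phi(S\cup\{k\})-\phi(S)=p_k\Big(1-p_k-\sum_{i\in S}p_i\Big)\prod_{i\in S}(1-p_i),
\end{equation}
which is nonnegative on $\Smc$. Since $F_t$ preserves order, this proves the lemma when $\qbf\ge\qbf'$. In general, apply that case to $\qbf\vee\qbf'$ and $\qbf'$, and use
\begin{equation*}
(F_t(\qbf)-F_t(\qbf'))^+\le F_t(\qbf\vee\qbf')-F_t(\qbf').
\end{equation*}
\end{IEEEproof}

The last step is the argument of Crandall and Tartar \cite{CT}. When $S\cup\{k\}$ contains every user, the middle factor in \eqref{eq:phi} is $1-\sum_ip_i$. The same factor appears in Abramson's Jacobian \cite{Ab}, from which \cite{XW} computes the volume of $\Lambda$. The assumption $\pbf\in\Smc$ is also used in the mean field analysis of \cite{BMP}.

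Define $\gamma_T(s)=\Ebb\|\Qbf(T)\|/T$, at load $s$.

\begin{lemma}
\label{lem:2}
If $\pbf\in\Smc$ and $\iota_T(s)\ge sr+\eta$ with $\eta>0$, then
\begin{equation*}
\gamma_T(s)\le n(nb+1)\sqrt{\frac{2}{\eta T}}+\frac{n\ell}{T}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Fix $i$. By \eqref{eq:empty} there is $t\in[T,T+\ell)$ with $\Pbb(Q_i(t)=0)\ge\eta$. For $u\le t$, let $f_u(\qbf)$ be the mean of $w_iQ_i(t)$ when the process is started from $\qbf$ at time $u$. Run two copies with the same inputs and apply Lemma~\ref{lem:1} in both directions in each slot. This gives
\begin{equation*}
|f_u(\qbf)-f_u(\qbf')|\le\|\qbf-\qbf'\|.
\end{equation*}
The sequence $f_u(\Qbf(u))$ is a martingale ending at $w_iQ_i(t)$. Given the past, the variance of $f_{u+1}(\Qbf(u+1))$ is at most its mean square distance from $f_{u+1}(\Qbf(u))$. By \eqref{eq:b2} this is at most
\begin{equation*}
\Ebb\Big[\Big(1+\sum_jA_j(u)\Big)^2\Big]\le(nb+1)^2.
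\end{equation*}
Since $t\le2T$ and $\Pbb(Q_i(t)=0)\ge\eta$,
\begin{equation*}
\eta\,(\Ebb[w_iQ_i(t)])^2\le\mathrm{Var}(w_iQ_i(t))\le2T(nb+1)^2.
\end{equation*}
Now use $Q_i(T)\le Q_i(t)+\ell$ and sum over $i$.
\end{IEEEproof}

The next lemma passes from time $T$ to the limit. Its second part uses the sprinkling idea from percolation: a small difference in load makes the inequality of Lemma~\ref{lem:1} strict once arrivals are included. This is what removes $p_{\min}$ from the cost.

\begin{lemma}
\label{lem:3}
Let $\pbf\in\Smc$. Then
\begin{equation}
\label{eq:lim1}
\iota(s)\ge sr-\gamma_T(s)/p_{\min}.
\end{equation}
If moreover $\ell=1$ and $0<s'<s$, then
\begin{equation}
\label{eq:lim2}
\iota(s')\ge\iota_T(s)-\sqrt{\frac{b\,\gamma_T(s)}{(s-s')\rho^3}}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Compare $\Qbf$ with a copy that has the same inputs but is emptied at time $kT$. Lemma~\ref{lem:1} gives
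\begin{equation*}
\Ebb\|\Qbf((k+1)T)\|\le\Ebb\|\Qbf(kT)\|+\Ebb\|\Qbf(T)\|.
\end{equation*}
Hence $\Ebb[w_iQ_i(kT)]\le kT\gamma_T(s)$. Summing \eqref{eq:flow} and letting $k\to\infty$ yields $w_i(sx_i-y_i\iota(s))\le\gamma_T(s)$. As $w_iy_i=p_i$, this is \eqref{eq:lim1}.

For \eqref{eq:lim2}, use the same decisions and marked packets to drive two processes started empty. The process $\Qbf'$ runs at load $s'$. The process $\hat\Qbf$ runs at load $s$ and is emptied at every multiple of $T$. Follow $U=\|(\Qbf'-\hat\Qbf)^+\|$ over the first $kT$ slots. It changes in three ways.

Each emptying raises $\Ebb[U]$ by at most $T\gamma_T(s)$. Departures do not raise $\Ebb[U]$, by Lemma~\ref{lem:1}. Arrivals never raise $U$, and they lower its $i$th term by at least $w_i$ whenever
\begin{equation*}
Q_i'(t)>\hat Q_i(t),\qquad B_i(t)=0,\qquad A_i^s(t)>A_i^{s'}(t).
\end{equation*}
These three events are independent. The second has probability $w_i\ge\rho$. The third has probability at least $(s-s')x_i/b$, by \eqref{eq:b2}.

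Let $a_i$ be the average of $\Pbb(Q_i'(t)>\hat Q_i(t))$ over $t<kT$. Since $U$ starts at zero and is nonnegative,
\begin{equation*}
\sum_ix_ia_i\le\frac{b\,\gamma_T(s)}{(s-s')\rho^2}.
\end{equation*}
Also, $a_i$ is at most the average probability that $Q_i'(t)>0$. By \eqref{eq:flow} and $\Pi\ge\rho$, that average is at most $x_i/(y_i\rho)$, so $p_ia_i\le x_i/\rho$. Cauchy--Schwarz and $\sum_ip_i\le1$ now give
\begin{equation}
\label{eq:cs}
\Big(\sum_ip_ia_i\Big)^2\le\sum_ip_ia_i^2\le\frac{b\,\gamma_T(s)}{(s-s')\rho^3}.
\end{equation}
The idle probabilities of the two processes satisfy
\begin{equation*}
\Pi'(t)\ge\hat\Pi(t)-\sum_ip_i\mathbf{1}\{Q_i'(t)>\hat Q_i(t)\},
\end{equation*}
and $\Ebb[\hat\Pi(t)]\ge\iota_T(s)$ for all $t$. Average over $t<kT$, apply \eqref{eq:cs}, and let $k\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:1}]
We first treat two cases that need no simulation.

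Suppose that some $p_j>1-\epsilon/2$, so that $\bar p=\sum_{i\ne j}p_i<\epsilon/2$. Accept if and only if $x_j+r\le1$. In a stable network, successes of user $j$ take a fraction $x_j$ of the slots and idle slots take at least $r$, so the test accepts. Conversely, suppose that it accepts, and let $s=1-\epsilon$. Each transmission of user $j$ succeeds with probability at least $1-\bar p$, so at load $s$ that user transmits in an expected fraction at most $sx_j/(1-\bar p)$ of the slots. Since $s<(1-\bar p)^2$,
\begin{equation*}
\iota(s)\ge1-\bar p-\frac{sx_j}{1-\bar p}>\frac{s(1-x_j)}{1-\bar p}\ge sr.
\end{equation*}
So the network is stable at load $1-\epsilon$.

From now on all $p_i\le1-\epsilon/2$. Concavity gives $\log(1-p_i)\ge2p_i\log(\epsilon/2)$, and hence $\rho\ge\epsilon^2/4$. If $r<\rho$, accept: the network is stable because $\iota(1)\ge\rho$.

In the remaining case put $s=1-\epsilon/2$ and $\eta=\epsilon\rho/8$. As $r\ge\rho$,
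\begin{equation*}
r-sr=sr-(1-\epsilon)r\ge4\eta.
\end{equation*}
Choose $T$ so that the bound in Lemma~\ref{lem:2} is at most $\eta^2\epsilon\rho^3/(2b)$ in case (i), or at most $\eta p_{\min}$ in case (ii). Since $\rho\ge\epsilon^2/4$, such a $T$ is polynomial in the stated parameters. From $O(\eta^{-2})$ independent runs of $T+\ell$ slots, estimate $\iota_T(s)$ to within $\eta$ with probability at least $3/4$. Accept if and only if the estimate is at least $r-\eta$.

Assume that the estimate is accurate. If the network is stable at load $1$, then $\iota_T(s)\ge\iota(1)\ge r$, and the test accepts. If the test accepts, then $\iota_T(s)\ge r-2\eta\ge sr+2\eta$, so Lemma~\ref{lem:2} applies. In case (i), \eqref{eq:lim2} gives $\iota(1-\epsilon)\ge sr+\eta$. In case (ii), \eqref{eq:lim1} gives $\iota(1-\epsilon)\ge\iota(s)\ge sr-\eta$. Both bounds exceed $(1-\epsilon)r$, so the network is stable at load $1-\epsilon$.
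\end{IEEEproof}

In case (i) the horizon is $T=O(n^4b^4\epsilon^{-7}\rho^{-11})$. We have not tried to optimize the exponents. For the classical model we obtain the following.

\begin{corollary}
\label{cor:1}
Consider independent Bernoulli arrivals, and let $\pbf\in\Smc$ and a nonzero direction $\xbf\ge\mathbf{0}$ be rational. Then
\begin{equation*}
s^*=\sup\{s:s\xbf\in\Lambda_A(\pbf)\}
\end{equation*}
can be computed to relative error $\epsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.
\end{corollary}

\begin{IEEEproof}
Scale $\xbf$ so that $\max_ix_i=1$. Then $\rho/r\le s^*\le1$, by Proposition~\ref{pro:1}. Apply the test to $s_j\xbf$ for $s_j=(1-\epsilon)^j$, $j=0,1,\ldots$, up to the first $s_j<\rho/r$. There are polynomially many tests, and majority voting makes them all correct with probability at least $3/4$. The first accepted $s_j$ satisfies $(1-\epsilon)s_j\le s^*\le s_j/(1-\epsilon)$. Replace $\epsilon$ by $\epsilon/2$ to finish.
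\end{IEEEproof}

\section{Hardness outside the simplex}
\label{sec:4}

When $\sum_ip_i>1$, the difference \eqref{eq:phi} can be negative, and the channel can amplify a small disturbance. We now show that this is a computational obstruction.

\begin{theorem}
\label{thm:2}
Fix $\delta>0$. For periodic arrivals and controls with $\sum_ip_i\le1+\delta$, it is NP-hard to distinguish a network that is stable at load $1$ from one that is unstable at load $1-\epsilon$. This holds even if the users' arrivals are independent, their laws are listed explicitly, and $b$, $\ell$, $1/\epsilon$ and $1/p_{\min}$ are bounded by a polynomial in $n$.
\end{theorem}

So Theorem~\ref{thm:1}(ii) does not extend to $(1+\delta)\Smc$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

We reduce from vertex cover \cite{Ka}. The input is a graph with vertex set $\{1,\ldots,v\}$ and $m$ edges, and an integer $1\le\kappa\le v$. The question is whether some set of at most $\kappa$ vertices meets every edge.

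As in \cite{GK}, scheduled arrivals make the queues carry out a computation, although here the queues interact only through one channel. The network stores a bit. The bit is set when a random guess produces a cover, and it is cleared by another rare event. The size of the smallest cover decides which event is more frequent, and this decides the idle probability. We first describe the computation and then realize it.

\subsection{A circuit with one bit of memory}

Consider a sequence of \emph{gates} $g=1,2,\ldots$ with outputs $\xi_g\in\{0,1\}$, formed by repeating one \emph{round} of $N$ gates. Gate $g$ has an integer weight $k_g\ge1$, a list of \emph{conditions}, and a quota $h_g$. It outputs $1$ exactly when at least $h_g$ of its conditions hold. Let $H$ be the total weight of a round. A condition is either a fresh fair \emph{coin} or a \emph{window}
\begin{equation}
\label{eq:window}
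\sum_{j=g-d}^{g-1}k_j\xi_j\ge\theta,
\end{equation}
with integers $1\le d\le N$ and $1\le\theta\le H$. Given the coins, $\xi_g=\Phi_g(\xi)$ for an increasing function $\Phi_g$ of the earlier outputs.

Put $L=4v+8$. Our round consists of the following gates, in order.

\begin{enumerate}
\item There are $2v$ \emph{guess gates} of weight $m+2$. The $t$th has $Lt$ coins and quota $Lt$. Let $S_t$ be the number of ones among guess gates $t,\ldots,2v$, and let $S_t^0$ be its value for the pattern $1,0,1,0,\ldots,1,0$.

\item There are $m+1$ \emph{check gates} of weight $1$. Together they weigh less than one guess gate, so each can express $S_t\ge j$ as a window with $\theta=(m+2)j$. One of them checks that $S_t\ge S_t^0$ for all $t<2v$. For each edge $\{i,j\}$, another checks that $S_{2i}>S_{2i}^0$ or $S_{2j}>S_{2j}^0$.

\item There is a \emph{keep gate} of weight $1$, with $L(v^2+\kappa+\frac12)$ coins and quota $1$. It outputs $0$ with probability
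\begin{equation*}
\omega=2^{-L(v^2+\kappa+1/2)}.
\end{equation*}

\item There is a \emph{memory gate} of weight $8H_0$, where $H_0$ is the total weight of the other gates in the round. It has quota $2$ and three windows, with $(d,\theta)$ equal to $(1,1)$, $(m+2,m+2)$ and $(N,8H_0)$.
\end{enumerate}

Say that a round \emph{succeeds} if all its check gates output $1$. The memory gate outputs $1$ exactly when the keep gate outputs $1$ and either the round succeeds or the previous memory gate output $1$. Success depends only on the guess gates, so it is independent of the keep gate. Let $\alpha$ be its probability.

\begin{lemma}
\label{lem:4}
If the graph has a cover of size at most $\kappa$, then $\alpha\ge16\omega$. Otherwise $\alpha\le\omega/16$.
\end{lemma}

\begin{IEEEproof}
Define the cost of a pattern of guesses as $\sum_tt\xi_t=\sum_tS_t$. The reference pattern costs $v^2$. In a successful pattern the set $X=\{i:S_{2i}>S_{2i}^0\}$ is a cover, and the cost is at least $v^2+|X|$. Conversely, given a cover $X$, change the $i$th pair of the reference pattern from $1,0$ to $0,1$ for each $i\in X$. Each change raises $S_{2i}$ by one and leaves the other sums alone. The result is successful and costs $v^2+|X|$.

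So the least successful cost is $C=v^2+\kappa^*$, where $\kappa^*$ is the size of a smallest cover. A pattern of cost $C'$ has probability between $2^{-2v-LC'}$ and $2^{-LC'}$, and there are $2^{2v}$ patterns. Hence $2^{-2v-LC}\le\alpha\le2^{2v-LC}$. The lemma follows from $L/2-2v=4$.
\end{IEEEproof}

\subsection{The network}

Choose a rational $y\in(1,2]$ with $2y/(1+y)\le1+\delta/2$, and put $c=1+y$. Since $c>2$, there is a rational $\sigma$ with
\begin{equation}
\label{eq:sigma}
c<\sigma<c^2/2.
\end{equation}
This is where we need to leave $\Smc$. Choose also a rational $\eta$ with $0<\eta\le\min(1/10,\delta/2)$ and $\sigma(1-\eta)/c>1+\eta$. These constants depend only on $\delta$.

Users $1$ and $2$ are the \emph{main users}, with $y_1=y_2=y$. User $3$ is the \emph{probe}. There is one \emph{condition user} for each condition in $40$ consecutive rounds, and it is reused every $40$ rounds. This fixes $n$. Let $z$ be the largest reciprocal of an integer with
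\begin{equation*}
nz\le\min\{\eta,\,1/(800NH)\}.
\end{equation*}
Condition users have $p_i=z$, and the probe has $p_3=z/8$. Then $\sum_ip_i\le1+\delta$ and $\rho\ge(1-\eta)/c^2\ge1/10$. Set
\begin{gather*}
J=10/z,\qquad K=100NJ,\qquad \Gamma=100HK,\\
\Delta=y^2K,\qquad \Gamma_g=\Gamma-2y(J+k_gK),\\
R=nz\Gamma+5J,\qquad \epsilon=\eta/(10N\Gamma).
\end{gather*}
Direct substitution, using $K<\Delta\le4K$, gives
\begin{equation}
\label{eq:slack}
\Gamma_g\ge92HK\ge2H\Delta,\qquad (N+1)R+11J\le\Delta/2.
\end{equation}

Let $M$ be a large integer, chosen below. We measure time in units of $M$ slots, and the packets of user $i$ in units of $y_iM$ packets. A batch at time $t$ arrives in slot $Mt-1$. Define the \emph{clock}
\begin{equation*}
\tau(t)=\frac1M\sum_{u<Mt}\Pi(u).
\end{equation*}
In these units every busy user is served, on average, at the speed of the clock. That speed is $\beta c^{-Z_1-Z_2}\in[1/10,1]$, where
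\begin{equation*}
\beta=\prod_{i\ge3}(1-p_iZ_i)\in[1-nz,1].
\end{equation*}

Gate $g$ occupies the interval $[t_g,t_{g+1})$, where $t_g=g\Gamma$. A window of length $d$ belonging to gate $g'$ is \emph{pending} at gate $g$ if $g'-d\le g<g'$. Let $e_g$ count the windows pending at $g$, and put
\begin{equation*}
u_g=\big\lfloor c^2(J-2)(1-z)^{-e_g-h_g}\big\rfloor.
\end{equation*}
As $e_g+h_g\le n$, we have $u_g\le10J$. We call $[t_g,t_g+u_g)$ the \emph{decision stage}. The arrivals for gate $g$ are as follows.

\begin{itemize}
\item Each main user gets a batch of size $J$ at $t_g$. Starting at $t_g+u_g$, a further $2k_gK$ batches of size $1$ arrive, spaced $\sigma$ apart. They go alternately to users $1$ and $2$.
\item The user of a coin gets a batch of size $11J$ at $t_g$ with probability $1/2$. The coin condition holds when this batch comes.
\item The user of the window \eqref{eq:window} gets a batch at $t_{g-d}$, of size
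\begin{equation}
\label{eq:W}
W=\sum_{j=g-d}^{g-1}\Gamma_j-\Big(\theta-\frac12\Big)\Delta.
\end{equation}
\end{itemize}

Extend this schedule periodically to all slots. The period is $\ell=40N\Gamma M$. Let $\Sigma$ be the sum of $\Gamma_g$ over a round. The probe has Bernoulli arrivals of rate $y_3r_0$ in every slot, where
\begin{equation}
\label{eq:r}
r_0=\frac{\Sigma-4H_0\Delta}{N\Gamma}\in[0.9,1].
\end{equation}

A main user receives at most $2HK=\Gamma/50$ per gate, all in the first tenth of the gate. A condition user receives at most $N\Gamma$ per period. So $x_i/y_i\le1/40$ for $i\ne3$, and $r=r_0$.

\subsection{Analysis}

Fix a load $s\in[1-\epsilon,1]$. Batch sizes below are the nominal ones, before thinning. The \emph{checkpoints} of a main user are the times $t_g$. Those of a condition user are the times at which it may get a batch. Call a round \emph{regular} if the following hold for each $i\ne3$, over the $80$ rounds that end with it.

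\begin{enumerate}
\item[(R1)] At each checkpoint, including one at the final endpoint, user $i$ is empty before its batch arrives.
\item[(R2)] On every interval, the departures of user $i$ are within $\eta/2$ of $\int Z_i\,d\tau$. In total it loses at most $\eta/2$ to thinning.
\end{enumerate}

\begin{lemma}
\label{lem:5}
One can choose $M$, polynomially bounded in $n$, so that all batch times are whole slots, all batches are whole numbers of packets, and each round after the $80$th is irregular with probability at most
\begin{equation*}
\psi=\min\{\omega/16,\,1/(2N\Gamma)\}.
\end{equation*}
\end{lemma}

\begin{IEEEproof}
Suppose that (R1) fails at a checkpoint $t$, and let $t'$ be the batch time at which the current busy period began. Then $t-t'\ge1$. By the bounds after \eqref{eq:r}, at most $y_iM(t-t')/40$ packets arrive in $[t',t)$. The user succeeds in every slot of this interval in which its decision $B_i$ is the only one equal to $1$. The number of such slots is binomial, with mean $y_i\rho M(t-t')\ge y_iM(t-t')/10$. By Chernoff's bound and $y_i\ge z$, a given $t'$ accounts for probability at most $e^{-zM(t-t')/40}$. Sum this over $t'$.

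For the departures in (R2), apply Azuma's inequality to the success indicators minus their conditional means $y_iZ_i\Pi$. An interval has at most $2\ell$ slots, so its failure probability is at most $2\exp(-(\eta zM)^2/(16\ell))$. As for thinning, the user is offered at most $2N\Gamma y_iM$ packets in $80$ rounds. It loses at most $\eta y_iM/5$ of them on average, and Chernoff's bound applies again.

A union bound shows that the round is irregular with probability at most $PM^2e^{-M/P}$, where $P$ is a polynomial in $n$ not depending on $M$. Since $\log(1/\psi)$ is polynomially bounded, a polynomial $M$ suffices. For integrality, take $M$ to be a multiple of $1/z-1$ times a constant depending on $y$ and $\sigma$.
\end{IEEEproof}

By (R2), if a user is empty before its batch at time $t$, its backlog at a later time $t'$ is within $\eta$ of
\begin{equation}
\label{eq:bal}
(\text{batches received from $t$ on})-\int_t^{t'}Z_i\,d\tau.
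\end{equation}
We use two consequences repeatedly. The user is busy as long as those batches exceed $\tau(t')-\tau(t)$ by more than $\eta$. If it has received only one batch, of size $W$, it is empty once $\tau(t')-\tau(t)>W+\eta$.

The output of a gate is represented by the overlap of the main users,
\begin{equation*}
O_g=\int_{t_g}^{t_{g+1}}Z_1Z_2\,d\tau.
\end{equation*}
After an irregular round this can take intermediate values, so we use a lower and an upper reading:
\begin{equation*}
\lxi_g=\mathbf{1}\{O_g\ge k_gK\},\qquad \uxi_g=\mathbf{1}\{O_g>J+1\}.
\end{equation*}

\begin{lemma}
\label{lem:6}
For each gate $g$ of a regular round,
\begin{equation*}
\lxi_g\ge\Phi_g(\lxi)\qquad\text{and}\qquad\uxi_g\le\Phi_g(\uxi).
\end{equation*}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: overlap delays the clock.} Let $j$ be any gate in the $80$ rounds. By (R1) and \eqref{eq:bal}, for each main user the integral $\int Z_i\,d\tau$ over gate $j$ is within $\eta$ of $J+k_jK$. Therefore
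\begin{equation*}
k_jK\lxi_j\le O_j\le k_jK\uxi_j+J+1.
\end{equation*}
Integrate the identity $\beta\,dt=(1+yZ_1)(1+yZ_2)\,d\tau$ over the gate. This shows that $\tau(t_{j+1})-\tau(t_j)$ is within $nz\Gamma+4\eta$ of $\Gamma_j-y^2O_j$. Hence
\begin{equation}
\label{eq:clock}
-\Delta k_j\uxi_j-R\le\tau(t_{j+1})-\tau(t_j)-\Gamma_j\le-\Delta k_j\lxi_j+R.
\end{equation}

\emph{Step 2: condition users read the clock.} The user of a coin at gate $j$ stays empty if it gets no batch. If it gets one, it is busy throughout the decision stage, because $u_j\le10J$. It is empty by $t_{j+1}$, because $\Gamma/10>11J+\eta$.

Now take a window $(d,\theta)$ of a gate $g'$, with batch size $W$ as in \eqref{eq:W}. Write $X_j=\tau(t_j)-\tau(t_{g'-d})$. For times within the $80$ rounds, \eqref{eq:slack} and \eqref{eq:clock} give four facts.
\begin{itemize}
\item If $g'-d\le j<g'$, then
\begin{equation*}
X_j\le W-\Gamma_{g'-1}+(\theta-\tfrac12)\Delta+NR\le W-11J.
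\end{equation*}
So the user is busy throughout each decision stage at which its window is pending.
\item If the window holds for $\lxi$, then
\begin{equation*}
X_{g'}\le W-\Delta/2+NR\le W-11J.
\end{equation*}
So the user is busy throughout the decision stage of $g'$.
\item If the window fails for $\uxi$, then
\begin{equation*}
X_{g'}\ge W+\Delta/2-NR\ge W+11J.
\end{equation*}
So the user is empty throughout that stage.
\item In every case,
\begin{equation*}
X_{g'+1}\ge W+\tfrac\Delta2+\Gamma_{g'}-2H\Delta-(N+1)R,
\end{equation*}
which is at least $W+11J$. So the user is empty from $t_{g'+1}$ until its next batch.
\end{itemize}

Every condition user has had a checkpoint within the last $40$ rounds, so these facts account for all of them. If $\Phi_g(\lxi)=1$, at least $e_g+h_g$ condition users are busy throughout the decision stage of $g$. If $\Phi_g(\uxi)=0$, at most $e_g+h_g-1$ are busy at any time in that stage.

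\emph{Step 3: the main users amplify the difference.} Suppose that $\Phi_g(\uxi)=0$. During the decision stage,
\begin{equation*}
\beta\ge(1-z)^{e_g+h_g-1}(1-\tfrac z8)\ge(1-z)^{e_g+h_g}(1+\tfrac z2).
\end{equation*}
By the choice of $u_g$, the clock advances by at least $(J-3)(1+z/2)\ge J+1$. Both main users are therefore empty before the first unit batch. While at most one of them is busy, the clock advances by at least $\sigma(1-\eta)/c>1+\eta$ in time $\sigma$. By induction each unit batch is cleared before the next arrives. So there is no overlap after the decision stage, $O_g\le J+\eta$, and $\uxi_g=0$.

Suppose instead that $\Phi_g(\lxi)=1$. Then $\beta\le(1-z)^{e_g+h_g}$ during the decision stage. While both main users are busy, the clock advances by at most $J-2$ in that stage, so neither empties. Now consider time $t_g+u_g+u$, with $0\le u\le2\sigma k_gK$. If both users have stayed busy until then, the clock has advanced since $t_g$ by at most
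\begin{equation*}
J-2+u/c^2\le J-2+u/(2\sigma),
\end{equation*}
by \eqref{eq:sigma}. Each user has already received at least $J-1+u/(2\sigma)$. So neither empties before the last batch. By \eqref{eq:bal}, both then stay busy until the clock has advanced by at least $J+k_gK-\eta$. Thus $O_g\ge k_gK$ and $\lxi_g=1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:2}]
The network can be written down in polynomial time. Its users have independent arrivals, and $b$, $\ell$, $1/\epsilon$ and $1/p_{\min}$ are polynomially bounded in $n$.

Let $\underline\mu_j$ and $\overline\mu_j$ be the means of the lower and upper readings of the memory gate in round $j$. The coins of round $j$ are independent of the readings of round $j-1$. Apply Lemma~\ref{lem:6} gate by gate, using that each $\Phi_g$ is increasing, and then apply Lemma~\ref{lem:5}. For $j>80$ this gives
\begin{align*}
\underline\mu_j&\ge(1-\omega)\big(\alpha+(1-\alpha)\underline\mu_{j-1}\big)-\psi,\\
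\overline\mu_j&\le\alpha+(1-\omega)\overline\mu_{j-1}+\psi.
\end{align*}
Let $Y_j\in[0,N\Gamma]$ be the advance of the clock in round $j$. Sum \eqref{eq:clock} over the round, and use $NR\le\Delta/2$ and $\psi N\Gamma\le\Delta/2$. We obtain
\begin{align*}
\Ebb[Y_j]&\le\Sigma-8H_0\Delta\,\underline\mu_j+\Delta,\\
\Ebb[Y_j]&\ge\Sigma-8H_0\Delta\,\overline\mu_j-H_0\Delta-\Delta.
\end{align*}
The long-run average of $\Ebb[Y_j]/(N\Gamma)$ is $\iota(s)$.

Suppose that the graph has a cover of size at most $\kappa$, and take $s=1-\epsilon$. By Lemma~\ref{lem:4}, $(1-\omega)\alpha\ge8\omega$, so
\begin{equation*}
\liminf_j\underline\mu_j\ge1-\frac{\omega+\psi}{\omega+(1-\omega)\alpha}\ge\frac78.
\end{equation*}
Comparing with \eqref{eq:r},
\begin{equation*}
\iota(1-\epsilon)\le\frac{\Sigma-6H_0\Delta}{N\Gamma}<r-\epsilon\le(1-\epsilon)r.
\end{equation*}
By Proposition~\ref{pro:1} the network is unstable at load $1-\epsilon$.

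Suppose that there is no such cover, and take $s=1$. Then $\limsup_j\overline\mu_j\le(\alpha+\psi)/\omega\le1/8$, and
\begin{equation*}
\iota(1)\ge\frac{\Sigma-3H_0\Delta}{N\Gamma}>r.
\end{equation*}
By Proposition~\ref{pro:1} the network is stable at load $1$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:5}

For independent Bernoulli arrivals and any control in $\Smc$, the boundary of the true Aloha stability region can be approximated along any ray in randomized polynomial time, for any number of users. For periodic traffic with polynomially bounded parameters, $\sum_ip_i=1$ is the threshold beyond which approximate stability testing becomes NP-hard.

The main question left open is the complexity of $\epsilon$-testing outside $\Smc$ when arrivals are i.i.d.\ over slots. Lemma~\ref{lem:1} fails there, while our reduction depends on a schedule. It would also be useful to have a deterministic test on $\Smc$, and a horizon with practical exponents.

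\end{document}
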